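# A Gaussian Estimation Error from a Non-Gaussian Input: A Threshold for the Conditional Mean Estimator in Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Y=X+N$, where $N\sim\mathcal N(0,\sigma^2)$ is independent of an arbitrary random variable $X$, and let $W=X-\mathbb E[X|Y]$. The conditional mean is known to determine the distribution of $X$. This paper asks whether the distribution of $W$ does the same, and in particular whether a Gaussian error forces a Gaussian input.

The answer depends on the signal-to-noise ratio. There is a constant $\rho_*\in(0,1)$ such that $W\sim\mathcal N(0,\rho\sigma^2)$ forces a Gaussian input when $\rho<\rho_*$, whereas for every $\rho\in(\rho_*,1)$ some non-Gaussian input has exactly this error distribution. Hence the error distribution does not determine the input up to translation, even among smooth inputs arbitrarily close to a Gaussian one.

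The first part of the paper reduces the question to a nonlinear integral equation and proves uniqueness at low signal-to-noise ratio. The second part constructs non-Gaussian solutions at high signal-to-noise ratio.

**Index Terms:** Gaussian noise, conditional mean estimator, estimation error, characterization of the normal distribution, identifiability.

## I. Introduction

Let an input $X$ be observed through the channel $Y=X+N$, with $N\sim\mathcal N(0,\sigma^2)$ independent of $X$. No conditions are placed on $X$, since Bayes' formula always gives a finite value to $\mathbb E[X|Y=y]$. Our subject is the distribution of the error
$$W=X-\mathbb E[X|Y].$$

Dytso, Poor and Shamai [1] expressed the conditional cumulants through derivatives of the conditional mean. They also gave new proofs of the result of [2] that the conditional mean determines the input distribution, and they derived the pdf of $W$. Barletta, Dytso and Shamai [3] extended the last formula to other noise distributions and found its small-noise limits. Those formulas lead from the input to the error. We study the opposite direction.

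The basic case is the Gaussian one. Each of the following properties forces $X$ to be Gaussian:

- a linear conditional mean or conditional median [4], or a polynomial conditional mean [5];
- an error that is independent of $Y$, by the variance identity of Hatsell and Nolte [6];
- the largest minimum mean squared error (MMSE) for a given variance [7];
- among sub-Gaussian inputs, an MMSE that is analytic at zero signal-to-noise ratio (SNR) [8].

In addition, the error of a linear estimator with slope different from one is Gaussian only if $X$ is. One would therefore expect a Gaussian $W$ to force a Gaussian $X$. We show that this is true at low SNR and false at high SNR, and we know of no earlier result in either direction. The closest negative result is the counterexample [9] to the MMSE conjecture of [7]. It concerns the second moment of $W$ at all noise levels, whereas we prescribe the whole distribution at one level.

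*Contribution:* The paper is organized as follows.

- In Section II, Proposition 1 turns Gaussianity of $W$ into an integral equation for the pdf of $Y$.
- In Section III, Theorem 1 establishes the threshold $\rho_*$, and Corollary 1 shows that the error distribution does not identify the input in any dimension.
- In Section IV, Theorem 2 proves uniqueness at low SNR.
- In Section V, Theorem 3 constructs the non-Gaussian inputs. Its lemmas are proved in the appendices.
- Section VI lists open questions.

## II. Preliminaries: Notation and an Identity for the Error

### A. Notation

The $\mathcal N(0,v)$ pdf is $\phi_v$. We write $\phi=\phi_1$ and denote its cdf by $\Phi$. The variable $Z$ is standard normal, $f_Y$ is the pdf of $Y$, $x_+=\max(x,0)$, and $\langle z\rangle=1+|z|$. The letter $C$ denotes absolute constants unless stated otherwise.

Since $W=\mathbb E[N|Y]-N$ and $\mathbb E[N|Y]$ is not identically zero, $W$ has mean zero and variance $\rho\sigma^2$ for some $\rho\in[0,1)$. The value $\rho=0$ occurs only for constant $X$, which we count as Gaussian.

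### B. The Moment Generating Function of the Error

**Proposition 1.** *Let $\rho\in(0,1)$, $J=(1-\rho)/\sigma^2$, $h=f_Y/\phi_{1/J}$ and $G=-h'/h$. Then $W\sim\mathcal N(0,\rho\sigma^2)$ if and only if*
$$\int\phi_{1/J}(y)\,h(y+t)\,e^{tG(y)}\,dy=1,\qquad t\in\mathbb R.\tag{1}$$

*Proof:* Bayes' formula gives the integrated form of the cumulant identity in [1],
$$\mathbb E[e^{tX/\sigma^2}|Y=y]=e^{(ty+t^2/2)/\sigma^2}f_Y(y+t)/f_Y(y).$$
Its derivative at $t=0$ is Tweedie's formula $\mathbb E[X|Y=y]=y+\sigma^2f_Y'(y)/f_Y(y)$. Therefore
$$\mathbb E[e^{tW/\sigma^2}]=e^{t^2/(2\sigma^2)}\int f_Y(y+t)e^{-tf_Y'(y)/f_Y(y)}dy.$$
Substituting $f_Y=\phi_{1/J}h$ shows that this is $e^{\rho t^2/(2\sigma^2)}$ times the left side of (1). ∎

**Example.** A centered Gaussian input of variance $\mathsf{snr}\cdot\sigma^2$ has $\rho=\mathsf{snr}/(1+\mathsf{snr})$ and $h\equiv1$. Thus $\rho$ close to $0$ means low SNR, and $\rho$ close to $1$ means high SNR.

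## III. A Threshold for Gaussian Errors

**Theorem 1.** *There is a constant $\rho_*\in(0,1)$ such that the following statements hold for every $\sigma>0$.*

1. *If $\rho<\rho_*$ and $W\sim\mathcal N(0,\rho\sigma^2)$, then $X$ is Gaussian.*
2. *If $\rho_*<\rho<1$, there is a non-Gaussian $X$ with $W\sim\mathcal N(0,\rho\sigma^2)$.*

*For all $\rho$ close enough to $1$, there are such inputs with even, positive, real-analytic pdfs that are arbitrarily close in total variation to a Gaussian input.*

*Proof:* Let $\mathcal R$ be the set of $\rho$ for which a non-Gaussian input has error $\mathcal N(0,\rho\sigma^2)$. By scaling, $\mathcal R$ does not depend on $\sigma$.

Suppose that $\rho\in\mathcal R$ and $\rho<\rho'<1$. Lower the noise variance to $\sigma^2(1-\rho')/(1-\rho)$, and add the removed part of the noise to the input. This leaves $f_Y$ and $J$ unchanged, so (1) still holds. The new input is non-Gaussian because $Y$ is. Hence $\rho'\in\mathcal R$.

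Put $\rho_*=\inf\mathcal R$. Theorem 2 below shows that $\mathcal R$ is bounded away from zero. To see that it is nonempty, take $\varepsilon$ and $g$ from Theorem 3 and set
$$\rho=\frac2{2+\varepsilon},\qquad\sigma^2=\frac\rho2,\qquad f_X(x)=\phi_{\rho/\varepsilon}(x)\,g(x/\rho).$$
Then $J=\varepsilon$ and $f_X*\phi_{\sigma^2}=\phi_{1/\varepsilon}\cdot(\phi_{1/2}*g)$. Equation (1) at $t=0$ shows that $f_X$ is a pdf, and Proposition 1 shows that its error is Gaussian. The input is not Gaussian, because a centered Gaussian input with this error variance has $g\equiv1$.

Finally, $f_X\to\phi_{\rho/\varepsilon}$ in $L^1$ as the parameter $T_1$ of Theorem 3 grows. Passing to $\rho'>\rho$ preserves this convergence and makes the pdf real-analytic. ∎

**Corollary 1.** *In every dimension and for every positive definite noise covariance $\mathsf K$, there are a Gaussian input and a non-Gaussian input whose estimation errors have the same distribution.*

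*Proof:* Take independent copies $X_i$ of an input from Theorem 1 with $\sigma=1$. The input $\mathsf K^{1/2}(X_1,\dots,X_n)^{\mathsf T}$ has error $\mathcal N(\mathbf 0,\rho\mathsf K)$. ∎

**Remark 1.** The conditional mean has the same risk for these two inputs under every loss that is a function of the error. For the non-Gaussian input, the error is Gaussian and uncorrelated with every square-integrable function of the output, but it is not independent of the output.

## IV. Uniqueness at Low SNR

**Theorem 2.** *There is a $\rho_0>0$ such that $W\sim\mathcal N(0,\rho\sigma^2)$ with $\rho\le\rho_0$ implies that $X$ is Gaussian.*

*Proof:* Scale so that $J=1$, and put $v=\rho/(1-\rho)$ and $k=\log h$. The function $e^{vy^2/2}h(y)$ is the Laplace transform of a positive measure. Hence $h$ is entire and
$$k''\ge-v,\qquad|h(y+i\tau)|\le h(y)e^{v\tau^2/2}.\tag{2}$$
Since $f_Y$ is bounded, it follows that $k$ grows at most quadratically and $G=-k'$ at most linearly.

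Jensen's inequality in (1) gives $\mathbb E[k(Z+t)]\le-t\,\mathbb E[G(Z)]$. So $\mathbb E[k(Z+b)]-b^2/2$ has a maximizer $b$. Replacing $X$ by $X-b$ replaces $k(y)$ by $k(y+b)-by-b^2/2$, and we may therefore assume $\mathbb E[G(Z)]=0$. Then (2) gives
$$k(t)\le\mathbb E[k(Z+t)]+v/2\le v/2.$$

The function $\psi=v/2-k$ is nonnegative with $\psi''\le v$, so $(\psi')^2\le2v\psi$. For $v\le1/2$, the identity $\mathbb E[e^{-\psi(Z)}]=e^{-v/2}$ forces $\psi\le2v$ somewhere in $[-1,1]$. Consequently,
$$|k(y)|\le v(3+|y|)^2/2,\qquad|G(y)|\le v(3+|y|).\tag{3}$$
By (2), (3) and Vitali's theorem, $\eta=h-1$ tends to zero on compact subsets of $\mathbb C$ as $v\to0$, uniformly over all solutions.

Equation (1) extends to complex $t$. With $G=G(Z)$, it reads
$$H(t):=\mathbb E[\eta(Z+t)]=-\mathbb E[\eta(Z+t)(e^{tG}-1)]-\mathbb E[e^{tG}-1-tG].$$
By the Cauchy–Schwarz inequality,
$$|H(t)|\le\|G\|_2\cdot|t|\,\big\|(|\eta(Z+t)|+|tG|)e^{|tG|}\big\|_2 .$$
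The factor multiplying $\|G\|_2$ is at most $C\langle t\rangle^2e^{Cv|t|^2}$ and tends to zero locally uniformly. Thus $|H(t)|\le\delta(v)\|G\|_2e^{|t|^2/32}$, where $\delta(v)\to0$.

The mean value property gives $\eta(y)=\mathbb E[H(y+iZ)]$, and so $h'(y)=-i\,\mathbb E[ZH(y+iZ)]$. For small $v$, (3) gives $1/h(y)\le2e^{y^2/32}$. Therefore
$$|G(y)|\le C\delta(v)\|G\|_2e^{y^2/16},$$
and $\|G\|_2\le C\delta(v)\|G\|_2$. For small $v$ this forces $G\equiv0$. Then $Y$, and hence $X$, is Gaussian. ∎

## V. Non-Gaussian Inputs at High SNR

**Theorem 3.** *There is an $\varepsilon>0$ with the following property. For every sufficiently large $T_1$, there is an even function $g$ with $0<g\le3/2$, vanishing at infinity, such that $h=\phi_{1/2}*g$ satisfies (1) with $J=\varepsilon$. Moreover, $g\to1$ pointwise as $T_1\to\infty$.*

The idea is to freeze $G$, which makes (1) linear in $h$. We let $G$ climb to a height $s_j$ and then drop abruptly at a point $y_j$, for $j=1,2,\dots$, as happens when the input has a gap. A drop acts on Gaussian wave packets as a shift multiplied by a Gamma function, and this action can be inverted. Successive shifts skip stretches of the input axis, and each new gap is hidden in a skipped stretch. Residuals with small position and frequency are removed by a polynomial perturbation near the origin. A fixed point theorem then restores the relation $G=-h'/h$.

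### A. Parameters and Admissible Functions

The parameters are listed in Table I. We choose $\varepsilon$ small in terms of absolute constants, and then $T_1$ large. The symbols $O(\cdot)$ and $\asymp$ may hide constants depending on $\varepsilon$. The symbol $o(\cdot)$ refers to $T_1\to\infty$, uniformly in $j$ and all other variables.

**Table I. Parameters of the construction ($j\ge1$).**

| Symbol | Value | Role |
|---|---|---|
| $c,\ \beta,\ R$ | $10^{-5},\ 1-c,\ c^{-2}$ | absolute constants |
| $T_j$ | $\varepsilon^{2-2j}T_1$ | start of level $j$ |
| $a_j$ | $\varepsilon T_j$ | unit of level $j$ |
| $s_j,\ D_j$ | $100a_j,\ 10a_j$, with $s_0=0$ | height of $G$, size of the drop |
| $y_j$ | $T_j+(s_j-\beta s_{j-1})/c$ | location of the drop |
| $x_j(w)$ | $y_j-s_j+w$ | input point that produces $w$ |
| $w_j$ | $w_1=T_1,\ x_j(w_{j+1})=T_{j+1}$ | change of level |

In particular,
$$T_{j-1}=\varepsilon a_j,\qquad0\le T_j-w_j\le2\varepsilon a_j,\qquad99.99\,a_j/c\le y_j-T_j\le100a_j/c.$$
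Put $\gamma=\phi_{1/\varepsilon}$, $\ell(y)=\sqrt{T_1+|y|}$ and
$$G_j^*(u)=s_j+cu-\frac{D_je^{D_ju}}{D_j^2+e^{D_ju}}.$$
An odd continuous function $G$ is *admissible* if, for all $j\ge1$,

- **(A1)** $-\ell(y)\le G(y)\le s_{j-1}+c(y-T_j)_++\ell(y)$ for $y\ge0$;
- **(A2)** $|G(y_j+u)-G_j^*(u)|\le e^{-Ra_j^2/2}$ for $-98a_j/c\le u\le2a_j/c$;
- **(A3)** $|G(y)|\le e^{-0.4\varepsilon T_1^2}+e^{-(T_1-y)^2/4}$ for $0\le y\le T_1-a_1$.

Condition (A1) implies $|G(y)|\le100\varepsilon|y|+\ell(y)$. For admissible $G$, define
$$\mathcal Th(t)=e^{t^2/2}\int\gamma(y)h(y+t)e^{tG(y)}dy,$$
and let $\mathcal T_0$ be the same operator with $G=0$. We must solve $\mathcal Th=e^{t^2/2}$. With $e_\omega(t)=e^{t\omega}$ and $\varphi_{x,\xi}(y)=\phi(y-x)e^{i\xi y}$, we have
$$\mathcal T\varphi_{x,\xi}=\int\gamma(y)\phi(x-y)e^{i\xi y}\,e_{x-y+G(y)+i\xi}\,dy.\tag{4}$$

### B. A Norm for Residuals

Residuals will be written as transforms $\hat\nu=\int e_\omega\,\nu(d\omega)$ of complex measures in $\omega=w+i\xi\in\mathbb C$. This follows the idea of atomic decompositions of Fock spaces [10].

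Let $P_j^0(w)=-\log\Phi(\sqrt\varepsilon(w-w_j))$ and $\chi_j^0=-(P_j^0)'$. By the standard bounds on Mills' ratio, $\chi_j^0$ is $\varepsilon$-Lipschitz and $0\le\chi_j^0(w)-\varepsilon(w_j-w)_+\le1$. Define
$$\chi_j(r)=\min\{r,\ D_j,\ \max\{\chi_j^0(r),\,Ra_j+D_j-r\}\},\qquad P_j(w)=\int_{|w|}^\infty\chi_j(r)\,dr.$$
Then $\chi_j(r)=\min(r,D_j)$ on $[0,Ra_j]$, and $P_j=P_j^0$ on $[Ra_j+D_j,\infty)$. The function $P_j$ is positive, $D_j$-Lipschitz and decreasing in $|w|$, and
$$-D_j^2\le P_j(w)-\tfrac\varepsilon2(w_j-|w|)_+^2\le12Ra_j^2.\tag{5}$$
The weights are
$$\Lambda_j(\omega)=\tfrac12w^2+P_j(w)+\xi^2+(|\xi|-T_j)_+^2,\qquad\Lambda=\min_j\Lambda_j .$$
We call $\int e^{\Lambda_j}d|\nu|$ the *$\Lambda_j$-mass* of $\nu$, and likewise for $\Lambda$. The norm is
$$\|\nu\|=\sup_{\omega_0\in\mathbb C}\int e^{\Lambda(\omega)}\langle\omega-\omega_0\rangle^{-3}\,|\nu|(d\omega).$$
It is comparable to the largest $\Lambda$-mass of a unit square, and it controls $\hat\nu(t)$ for each real $t$.

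Nearby exponentials can be merged. Put $\tau=(\partial_w-i\partial_\xi)\Lambda_j(\omega)$. Since $\nabla\Lambda_j$ is 4-Lipschitz,
$$|\Lambda_j(\omega+\zeta)-\Lambda_j(\omega)-\operatorname{Re}\tau\zeta|\le2\qquad\text{for }|\zeta|\le1.$$
Apply Cauchy's formula on the circles of radius $1$ and $1/\langle\tau\rangle$ about $\omega$. It represents each function below by a measure within distance $1$ of $\omega$, with the stated bound on its $\Lambda_j$-mass:
$$\begin{aligned}
e^{-\tau z}e_{\omega+z}-e_\omega&:\ \ C|z|e^{\Lambda_j(\omega)},&&|z|\le\tfrac12;\\
e_{\omega+z}-e_\omega&:\ \ C\langle\tau\rangle|z|e^{\Lambda_j(\omega)},&&\langle\tau\rangle|z|\le\tfrac12;\\
e_{\omega+z}+e_{\omega-z}-2e_\omega&:\ \ C\langle\tau\rangle^2|z|^2e^{\Lambda_j(\omega)},&&\langle\tau\rangle|z|\le\tfrac12 .
\end{aligned}\tag{6}$$

### C. Approximate Inverses

In this subsection $G$ is any admissible function. The proofs construct all objects explicitly, with Borel dependence on $\omega$. The first lemma assigns a level to each point away from the origin.

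**Lemma 1.** *If $w\ge0$ and $|\omega|\ge4Ra_1$, there is a $j=j(\omega)$ with*
$$\Lambda_j(\omega)\le\Lambda(\omega)+1,\quad w\le w_{j+1}-1,\quad|\xi|\le T_{j+1},\quad|\omega|\ge4Ra_j .$$
*If moreover $j\ge2$ and $w\le w_j-1$, then $|\xi|\ge T_{j-1}$.*

*Proof:* See Appendix A. ∎

The next lemma describes the action of a drop. Put $L_j(w)=s_jw-s_j^2/2-\varepsilon y_j^2/2$.

**Lemma 2.** *Let $0\le w\le1.001T_{j+1}$ and $|\xi|\le T_{j+1}$, and suppose that $w\ge200a_j/c$ or $|\xi|\ge Ra_j$. Then $\mathcal T\varphi_{x_j(w),\xi}=A_j(\omega)(e_\omega-\hat\kappa_\omega)$, where*
$$\int e^{\Lambda_j(\omega')-\Lambda_j(\omega)}\langle\omega'-\omega\rangle^3|\kappa_\omega|(d\omega')=o(1),\qquad|A_j(\omega)|\asymp T_j^{-1}\phi(w)e^{L_j(w)}.\tag{7}$$
*The number $A_j(\omega)$ does not depend on $G$, and it is positive when $\xi=0$.*

*Proof:* See Appendix B. ∎

We have $\langle\omega'-\omega_0\rangle^{-1}\le\langle\omega'-\omega\rangle\langle\omega-\omega_0\rangle^{-1}$ and $\Lambda\le\Lambda_j$. So integrating $\kappa_\omega$ against a measure with bounded $\Lambda_j$-mass on unit squares gives a measure of norm $o(1)$.

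Two further lemmas concern the central region. In them, $T=T_1$ and $a=a_1$.

**Lemma 3.** *Let $|q|\le1$, with $q$ supported in $|x|\le T+3Ra$. Then $(\mathcal T-\mathcal T_0)(\phi*q)=\hat\nu$ for a measure $\nu$ of $\Lambda_1$-mass at most $e^{0.11\varepsilon T^2}$. If $q=1$ on $[-T,T]$, then $\nu$ can be chosen with support in $|\xi|\le1$ and with*
$$\int e^{\Lambda_1(\omega)+a\min(|w|,T)/100}\,|\nu|(d\omega)\le e^{C_1a^2},$$
*where $C_1$ is an absolute constant.*

**Lemma 4.** *Fix $M,M'\ge1$, and let $\varepsilon$ be small enough in terms of them. For every $|\omega|\le Ma$ there is a function $q_\omega$ supported in $[-T/2,T/2]$ such that*
$$|q_\omega|\le e^{\varepsilon T^2/100},\qquad\mathcal T(\phi*q_\omega)=e_\omega-\hat\kappa_\omega,\qquad\|\kappa_\omega\|\le e^{\varepsilon T^2/2-M'a^2}.$$

*Proof of Lemmas 3 and 4:* See Appendix C. ∎

### D. An Approximate Solution

Let $Q_\alpha(r)=(cr^2/2+\alpha r+\alpha^2/2)/\beta$, so that
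$$(\phi*e^{-Q_\alpha})(u)=\sqrt\beta\,e^{-\alpha u-cu^2/2}.\tag{8}$$
We define an even function $U$, starting from $U=0$ on $[0,T_1]$. On $(T_j,T_{j+1}]$, write $x=y_j+r=x_j(w)$.

- On $\mathcal I_j=(T_j,\,y_j+4a_j/c]$, put $U=U_j+\min\{Q_{s_j}(r),Q_{s_j-D_j}(r)\}$. The constant $U_j$ is chosen to make $U$ continuous at $T_j$.
- On the rest of $(T_j,T_{j+1}]$, put
$$U=\max\{U(y_j+4a_j/c)+95a_j(r-4a_j/c),\ L_j(w)+P_j^0(w)\}.$$

Appendix D verifies that $U$ is continuous, that $U'\ge s_{j-1}$ on $(T_j,T_{j+1})$, and that for $w\le w_{j+1}$,
$$U=L_j+P_j^0\ \ \text{if }w\ge Ra_j,\qquad U\le L_j+P_j^0+6000a_j^2/c\ \ \text{if }w\ge-1.\tag{9}$$

Let $Y_0$ have pdf $\gamma$, and put $\Theta(w)=\mathbb P[|w+Y_0|>T_1]$. Then $1\le\Theta e^{P_1^0}\le2$ on $[0,\infty)$. Let $\mathcal S_1=[2Ra_1,w_2]$, and let $\mathcal S_j=[w_j-2,w_{j+1}]$ for $j\ge2$. Write $m(w)\in\{1,2\}$ for the number of these intervals containing $w$. Define an even function by
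$$q_0(x)=\begin{cases}
1,&0\le x\le T_1,\\
T_1^{-1}e^{-U_j}\big(e^{-Q_{s_j}(r)}+D_j^{-2}e^{-Q_{s_j-D_j}(r)}\big),&x=y_j+r\in\mathcal I_j,\\
\phi(w)\Theta(w)/(m(w)A_j(w)),&x=x_j(w),\ w\in\mathcal S_j,\\
T_1^{-1}e^{-U(x)},&\text{all other }x>0.
\end{cases}$$
By (7) and (9), $q_0\asymp T_je^{-U}$ on $x_j(\mathcal S_j)$. Thus $\log q_0(x)=-U(x)+O(\log(T_1+|x|))$. Also, $q_0\le2/T_1$ outside $[-T_1,T_1]$, and $q_0$ vanishes at infinity.

The permitted size of a correction is the even function $\bar q$ given by
$$\bar q=e^{-0.45\varepsilon T_1^2}\ \text{ on }[0,T_1],\qquad\bar q=e^{-2Ra_j^2}q_0\ \text{ on }\mathcal I_j,\qquad\bar q=q_0/2\ \text{ elsewhere}.$$
Let $\mathcal G$ be the set of real even measurable functions $g$ with $|g-\phi_{1/2}*q_0|\le\phi_{1/2}*\bar q$.

**Lemma 5.** *If $g\in\mathcal G$ and $h=\phi_{1/2}*g$, then $-h'/h$ is admissible.*

*Proof:* See Appendix D. ∎

**Lemma 6.** *Let $M=\max(4R,200C_1)$ and $\mathcal D=\{|\omega|\le Ma_1\}$. For every admissible $G$, we have $e^{t^2/2}-\mathcal T(\phi*q_0)=\hat\nu$ with*
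$$\|\nu1_{\mathcal D^c}\|=o(1),\qquad\|\nu\|\le e^{C_2a_1^2},$$
*where $C_2$ is an absolute constant.*

*Proof:* The function $e^{t^2/2}$ is the transform of $\phi(w)dw$ on the real line. Split $q_0$ into three even parts. Negative $x$ are handled by reflection, since $G$ is odd.

The first part lies in $|x|<x_1(2Ra_1)$. Under $\mathcal T_0$ it gives the density $\phi\cdot(1-\Theta+\vartheta)$, where $0\le\vartheta\le2\Theta/T_1$. By Lemma 3, replacing $\mathcal T_0$ by $\mathcal T$ adds a measure whose $\Lambda$-mass is at most $e^{C_1a_1^2}$ in total and $o(1)$ outside $\mathcal D$.

The second part lies on the sets $\pm x_j(\mathcal S_j)$. By Lemma 2 it gives the density $\phi\Theta1_{|w|\ge2Ra_1}$, up to a measure of norm $o(1)$. Here we use $\phi\Theta e^{\Lambda_j}\le C$ on $\mathcal S_j$.

The third part consists of the points $T_j<|x|<x_j(w_j-2)$ with $j\ge2$, where $q_0\le2e^{-U}/T_1$. If $|x|\le x_j(2Ra_j)$, use Lemma 2 at level $k=j-1$, noting that $U\ge L_{j-1}$ there because $U'\ge s_{j-1}$. Otherwise use level $k=j$ and (9). In both cases $q_0A_ke^{\Lambda_k}=o(1)$, so this part has norm $o(1)$.

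The remaining density is $\phi\Theta1_{|w|<2Ra_1}-\phi\vartheta$. By (5), its norm is at most $e^{13Ra_1^2}$. Outside $\mathcal D$ its norm is $O(1/T_1)$. ∎

### E. The Exact Solution

**Proposition 2.** *For every admissible $G$, some $g\in\mathcal G$ satisfies $\mathcal T(\phi_{1/2}*g)=e^{t^2/2}$.*

*Proof:* For each $\omega$ we choose $g_\omega$ with
$$\mathcal T(\phi_{1/2}*g_\omega)=e_\omega-\hat\kappa_\omega.\tag{10}$$
On $\mathcal D$, take $g_\omega=\phi_{1/2}*q_\omega$ from Lemma 4 with $M'=M+C_2+102$. Outside $\mathcal D$, for $w\ge0$, take $j=j(\omega)$, $x=x_j(w)$ and
$$g_\omega(y)=A_j(\omega)^{-1}e^{i\xi x-\xi^2/2}\phi_{1/2}(y-x-i\xi).$$
Then $\phi_{1/2}*g_\omega=\varphi_{x,\xi}/A_j(\omega)$, and Lemma 2 gives (10). For $w<0$, reflect.

Define $K\mu=\int\kappa_\omega\,\mu(d\omega)$. By (5), $\Lambda\ge\varepsilon T_1^2/2-(M+100)a_1^2$ on $\mathcal D$. Lemmas 1, 2 and 4 therefore give
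$$\|K\mu\|\le o(1)\|\mu1_{\mathcal D^c}\|+e^{-(C_2+1)a_1^2}\|\mu1_{\mathcal D}\|.$$
With $\nu$ from Lemma 6, the series $\mu=\sum_{n\ge0}K^n\nu$ converges. It satisfies $\mu-K\mu=\nu$ and $\|\mu-\nu\|=o(1)$. We claim that
$$\int|g_\omega|\,|\mu|(d\omega)\le\phi_{1/2}*\bar q.\tag{11}$$

The disc contributes at most $e^{(0.01-0.5)\varepsilon T_1^2+Ca_1^2}\,\phi_{1/2}*1_{[-T_1,T_1]}$. For small $\varepsilon$, this is bounded by $\phi_{1/2}*(\bar q1_{[-T_1,T_1]})$.

Outside the disc, for $w\ge0$, (7) gives
$$e^{-\Lambda(\omega)}|g_\omega(y)|=O\big(T_je^{-L_j(w)-P_j(w)-\xi^2/2}\phi_{1/2}(y-x_j(w))\big).$$
For $|w'-w|\le1$ we have
$$T_je^{-L_j(w')-P_j(w')-\xi^2/4}=O\big(\bar q(x_j(w'))\big).\tag{12}$$
Indeed, Lemma 1 leaves three possibilities.

- We have $[w-1,w+1]\subset\mathcal S_j$. Then (12) follows from $q_0\asymp T_je^{-U}$.
- We have $w\le2Ra_j+1$ and $|\xi|\ge3Ra_j$. Then $\xi^2/4\ge2R^2a_j^2$ exceeds all the losses in (9) and in the definition of $\bar q$.
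- We have $j\ge2$, $2Ra_j+1<w\le w_j-1$ and $|\xi|\ge T_{j-1}$. Then the loss is only polynomial in $T_j$.

The logarithm of $e^{-L_j(w')-P_j(w')}\phi_{1/2}(y-x_j(w'))$ has bounded second derivative in $w'$. By Jensen's inequality, the value of this function at $w$ is at most $C$ times its integral over $[w-1,w+1]$. Now use (12), and sum over unit squares with the remaining factor $e^{-\xi^2/4}$. The contribution of $\mathcal D^c$ is $o(1)\,\phi_{1/2}*(\bar q1_{|x|>T_1})$. This proves (11).

The bound (11) permits integration of (10) against $\mu$. It shows that $g=\phi_{1/2}*q_0+\int g_\omega\,\mu(d\omega)$ solves the equation. The even part of $\operatorname{Re}g$ is also a solution, and it belongs to $\mathcal G$. ∎

*Proof of Theorem 3:* We use the Kakutani–Fan–Glicksberg theorem [11]. It states that a correspondence from a nonempty compact convex subset of a locally convex Hausdorff space to itself has a fixed point, provided its graph is closed and its values are nonempty and convex.

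The set $\mathcal G$ is convex, and it is compact and metrizable in the weak-* topology of $L^\infty$. For $g\in\mathcal G$, form $\mathcal T$ from $G=-h'/h$, where $h=\phi_{1/2}*g$. Assign to $g$ the set of all $\tilde g\in\mathcal G$ with $\mathcal T(\phi_{1/2}*\tilde g)=e^{t^2/2}$. This set is convex, and it is nonempty by Lemma 5 and Proposition 2.

Weak-* convergence of $g$ implies pointwise convergence of $h$ and $h'$. Also, $0<h\le3/2$ and $|G(y)|\le100\varepsilon|y|+\ell(y)$. Hence the graph is closed by dominated convergence. A fixed point satisfies (1), and the other assertions follow from the definition of $\mathcal G$. ∎

## VI. Conclusion and Outlook

A Gaussian estimation error characterizes the Gaussian input below a critical SNR and fails to do so above it. In particular, the uniqueness property of the conditional mean does not pass to the distribution of its error.

The proofs do not locate $\rho_*$. The lower bound uses a compactness argument, the construction needs $\rho$ extremely close to $1$, and the case $\rho=\rho_*$ is undecided. It also remains open whether a non-Gaussian input with a Gaussian error can be log-concave, or can have Gaussian errors at two noise levels.

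## Appendix A: Proof of Lemma 1

Let $k$ be the least index minimizing $\Lambda_k(\omega)$. If $|\xi|>T_{k+1}$, then (5) gives
$$\Lambda_k-\Lambda_{k+1}\ge(T_{k+1}-T_k)^2-P_{k+1}(0)>0,$$
which is impossible. So $|\xi|\le T_{k+1}$. Let $j\ge k$ be the least index with $w\le w_{j+1}-1$.

If $j>k$, then $w>w_j-1$. Hence $P_j(w)\le1$, and all the claims follow. They are also immediate if $j=k=1$.

Let $j=k\ge2$. If $|\omega|<4Ra_j$, then (5) gives $\Lambda_{j-1}-\Lambda_j\le P_{j-1}(0)+\xi^2-P_j(w)<0$, which is impossible. Finally, $P_j>P_{j-1}$ on $[0,w_j]$. This follows from (5) for $w\le w_{j-1}$, and from $P_{j-1}<\log2\le P_j$ for larger $w$. So for $w\le w_j-1$, minimality of $\Lambda_j$ requires $|\xi|>T_{j-1}$. ∎

## Appendix B: Proof of Lemma 2

We omit the index $j$ from $T,a,s,D,P,\chi,G^*$. By conjugation we may assume $\xi\ge0$. Put $x=x_j(w)$ and $B=\gamma(y_j)\phi(w-s)$. Call a measure *negligible* if its integral against the weight in (7) is $o(B/D)$.

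*1) Points away from the drop.* In (4), the point $y$ contributes at $w'+i\xi$, where $w'=x-y+G(y)$. After multiplication by $e^{\Lambda_j(w'+i\xi)-\Lambda_j(\omega)}$, its coefficient has modulus $Be^{E(y)}$, where
$$E(y)=\tfrac\varepsilon2(y_j^2-y^2)+(x-y)G+\tfrac12G^2+P(w')-P(w)-sw+\tfrac12s^2.$$

Let $y=y_j-l\ge0$ with $l\ge98a/c$. By (A1), $|G|\le3a$, and $G\le s_{j-1}+\ell(y)$ once $l>100a/c$. Also, $w'\ge l-s-a$. Therefore
$$(x-y)G+\tfrac12G^2\le3aw+301a^2/c,\qquad P(w')-P(w)\le Dw+D(s+a)-\int_0^l\chi .$$
The first term of $E$ equals $\int_0^l\varepsilon(y_j-r)dr$. The difference $\varepsilon(y_j-r)-\chi(r)$ is at most $2a$ on $[0,D]$, at most $-8a$ on $[D,98a/c]$, and at most $101\varepsilon a/c$ thereafter. Since $l\le1.01T$, its integral is at most $-680a^2/c$. Thus $E\le-a^2/c$.

For $y<0$ we have $w'\ge y_j-s-a$ and
$$(x-y)G+\tfrac12G^2\le w'\ell(y)\le a^2+\varepsilon y^2/4.$$
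The same calculation with $l=y_j$ gives $E\le-a^2/c-\varepsilon y^2/4$.

Let $y=y_j+u\le T_{j+1}$ with $u\ge2a/c$. Here $-\ell\le G\le s+\ell$, so convexity in $G$ gives $(x-y)G+G^2/2\le s(w-u)_++o(a^2)$. Also, $P(w')-P(w)\le D\min(w,u)+D(s+a)$. Hence $E\le-au+6100a^2\le-a^2/c$.

For $y>T_{j+1}$ we have $x-y\le0.002y$ and $-\ell(y)\le G\le101\varepsilon y$. These give $E\le-\varepsilon y^2/4$.

Since $\langle w'-w\rangle=O(T+|y|)$, all $y$ outside the interval of (A2) make a negligible contribution.

*2) The model at the drop.* Write $y=y_j+u$ and $\hat s=s+\varepsilon y_j\in[101a,102a]$. With $G^*$ in place of $G$, the integrand of (4) is $Be^{i\xi y_j}F(u)e_{\omega-z(u)}$, where
$$F(u)=e^{(w-\hat s+i\xi)u-(1+\varepsilon)u^2/2},\qquad z(u)=\beta u+\frac{De^{Du}}{D^2+e^{Du}}.$$
Put $E^*(u)=\log|F(u)|+\Lambda_j(\omega-z(u))-\Lambda_j(\omega)$. The even function $V(w)=w^2/2+P(w)$ is nondecreasing in $|w|$. It equals $V(0)+(|w|-D)_+^2/2$ for $|w|\le Ra$.

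Let $0\le u\le2a/c$. The fraction in $z(u)$ is at least $\min(D,u)/2\ge cu$, so $d=z(u)-u$ lies in $[0,D]$. If $w\le40a$, then $V(w-z)-V(w)\le u^2/2$, and hence $E^*\le(w-\hat s)u$. If $w>40a$, the Lipschitz bound on $P$ gives
$$E^*\le-d(w-D-d/2)-(\hat s-D-d)u.$$
In both cases,
$$E^*(u)\le-6Du,\qquad\langle z(u)\rangle\le3e^{Du}.\tag{13}$$

For $\operatorname{Re}u\le0$, the function $z$ is holomorphic and $|z(u)-\beta u|\le2/D$. For $0\le l\le98a/c$, this gives
$$E^*(-l)\le(\hat s-cw)l-c(1-c/2)l^2+P(w+\beta l)-P(w)+O(1).\tag{14}$$
In particular, $E^*\le Ra^2/10$ on the whole interval. By (A2) and (6), the error made in replacing $G$ by $G^*$ is negligible.

*3) The contour.* If $w\ge200a/c$, then (14) gives $E^*(-l)\le-9Dl+O(1)$, and we keep the real contour.

Otherwise $\xi\ge Ra$. We replace the segment $[-98a/c,0]$ by the other three sides of the rectangle of height $a$ above it. At $u=-l+ir$, the bound (14) improves by $\xi r/2$. This uses the factor $|e^{i\xi u}|=e^{-\xi r}$ and the fact that lowering $\xi$ to $\xi-\beta r$ does not increase the weight. The top side is therefore negligible. On the left side, $l=98a/c$ and $P(w+\beta l)-P(w)\le-\beta Dl+D^2/2$. So (14) is at most $-a^2/c$ there, and that side is negligible too.

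In both cases, on the remaining contour we have
$$e^{E^*(u)}\langle z(u)\rangle^3=O(e^{-D|u|}).$$

*4) The main term.* The last bound allows us to restrict to $|Du|\le\frac14\log D$, where $z(u)=o(1)$. By (6), we may then replace $e_{\omega-z}$ by $e^{-\tau z}e_\omega$. Put
$$\theta=Du,\qquad\hat\tau=\tau/D,\qquad\lambda=(w-\hat s+i\xi-\beta\tau)/D.$$
Then $F(u)e^{-\tau z(u)}=(1+o(1))\exp(\lambda\theta-\hat\tau e^\theta)$. The parameters have the following properties.

- Both are $O(1)$, with $\operatorname{Re}\hat\tau\ge0$ and $|\hat\tau|\ge1$.
- We have $\operatorname{Re}\lambda\ge9$ in the first case of Step 3, and $\operatorname{Im}\lambda\ge1$ in the second.
- We have $\operatorname{Re}\lambda\le-6$ if $w\le40a$, and $\operatorname{Re}\hat\tau\ge3$ otherwise.

So the $\theta$-integral extends, with error $o(1)$, to the contour running from $-\infty$ or $i\infty$ through $0$ to $+\infty$. Expand $\exp(-\hat\tau e^\theta)$ on the first ray. In either case the integral equals
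$$\sum_{k\ge0}\frac{(-\hat\tau)^k}{k!(\lambda+k)}+\int_0^\infty e^{\lambda\theta-\hat\tau e^\theta}d\theta=\Gamma(\lambda)\hat\tau^{-\lambda}.$$
This is Euler's integral, continued analytically in $\lambda$ and by continuity to $\operatorname{Re}\hat\tau=0$. The Gamma function has no zeros, and $\lambda$ stays in a compact set that avoids its poles. Hence $|\Gamma(\lambda)\hat\tau^{-\lambda}|\asymp1$. The lemma follows with
$$A_j(\omega)=Be^{i\xi y_j}D^{-1}\Gamma(\lambda)\hat\tau^{-\lambda}.\qquad∎$$

## Appendix C: Proofs of Lemmas 3 and 4

By (5),
$$P_1(w)\le\tfrac\varepsilon2T^2-\tfrac a2\min(|w|,T)+12Ra^2.\tag{15}$$

*Proof of Lemma 3:* By (4),
$$(\mathcal T-\mathcal T_0)(\phi*q)=\iint q(w+y)\gamma(y)\phi(w)\,(e_{w+G(y)}-e_w)\,dw\,dy.$$

For $|y|\ge T-a$, keep the two point masses separate. On the support of the integrand, (A1) gives $wG+G^2/2\le C\varepsilon^2y^2$. A point mass located at $w'$ therefore has $\Lambda_1$-mass at most $\exp(-\varepsilon y^2/2+C\varepsilon^2y^2+P_1(w'))$. By (15), this region satisfies both required bounds.

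For $|y|<T-a$, (6) represents the integrand with $\Lambda_1$-mass at most $CT|G(y)|\gamma(y)e^{P_1(w)}$. Use (A3). Its second term satisfies both bounds, because
$$\gamma(y)e^{-(T-|y|)^2/4}\le e^{-\varepsilon T^2/2+a^2}.$$
Its first term contributes at most $e^{0.1\varepsilon T^2+Ca^2}$. This proves the first claim.

For the second claim, the extra weight costs at most $e^{0.01\varepsilon T^2}$. If $|y|>T/2$ or $|w|>T/2$, then $\gamma(y)e^{P_1(w)}\le e^{0.375\varepsilon T^2+Ca^2}$, so the first term of (A3) is small enough. On the square $|y|,|w|\le T/2$ we have $q(w+y)=1$. Pair $y$ with $-y$. Since $G$ is odd, the last line of (6) applies and gives the factor $CT^2G^2\le e^{-0.79\varepsilon T^2}$, which suffices. ∎

*Proof of Lemma 4:* Here $C$ may depend on $M$ and $M'$. Call an error *acceptable* if its norm is at most $\frac1{10}e^{\varepsilon T^2/2-M'a^2}$.

*1) A band-limited representation.* Let
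$$S(z)=\frac{\sin\Omega(z-\omega)}{\pi\phi(\omega)(z-\omega)}.$$
In $\int S(w)\phi(w)e_w\,dw$, shift the contour to $\operatorname{Im}z=-2Ma$. Split the sine into two exponentials, and move the term with $e^{i\Omega(z-\omega)}$ to $\operatorname{Im}z=2Ma$. The residue gives $e_\omega$. The densities left on the two lines are at most $\phi(\operatorname{Re}z)e^{-\Omega Ma+3M^2a^2}$. They are acceptable if $\Omega=Ca$ with $C$ large. We then have $|S(z)|\le e^{Ca^2}/\langle z\rangle$ for $|\operatorname{Im}z|\le a$.

*2) Polynomial approximation.* This step is an instance of Bernstein's weighted approximation problem for the weight $e^{-|w|}$, where products of rescaled Chebyshev polynomials are a known tool; see [12]. With $\mathrm{Ch}_n$ the Chebyshev polynomial of degree $n$, put
$$\Pi(z)=\prod_{k=1}^{k_0}\mathrm{Ch}_{n_k}\!\Big(\frac z{2^ka}\Big),\qquad n_k=\lfloor2^ka^2/40\rfloor .$$
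For real $x$, $|\mathrm{Ch}_n(x)|$ is at most $1$ on $[-1,1]$ and at most $(2|x|)^n$ elsewhere. Summing logarithms gives $|\Pi(w)|\le e^{a|w|/4}$. The inequality $|\cos n\zeta|\ge\sinh(n|\operatorname{Im}\zeta|)$ gives $|\Pi(z)|\ge e^{k_0a^2/100}$ on $|\operatorname{Im}z|=a$.

Let $p$ be the Hermite interpolant of $S$ at the zeros of $\Pi$. Its degree is at most $n=2^{k_0}a^2$, and
$$S(w)-p(w)=\frac{\Pi(w)}{2\pi i}\oint\frac{S(z)\,dz}{\Pi(z)(z-w)},$$
with the integral over the boundary of that strip. Thus $|S(w)-p(w)|\le e^{a|w|/4+(C-k_0/100)a^2}$. By (15), a large constant $k_0$ makes $(S-p)\phi1_{|w|\le T/4}$ acceptable.

*3) Deconvolution.* Since $|p|\le e^{Ca^2}$ on $[-a,a]$, the Bernstein–Walsh inequality gives
$$|p(z)|\le e^{Ca^2}(1+2|z|/a)^n\le e^{Ca^2}(2/\varepsilon)^ne^{n|z|/T}.$$
Put $q(x)=\mathbb E[p(x+iY_0)]$, so that $\mathbb E[q(w+Y_0)]=p(w)$. Because $n=2^{k_0}\varepsilon^2T^2$, for small $\varepsilon$ we have
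$$|q(x)|\le\exp\big(10^{-3}\varepsilon T(T+|x|)\big).$$

Take $q_\omega=q1_{[-T/2,T/2]}$. Then $\mathcal T_0(\phi*q_\omega)$ is the transform of the density $\phi(w)\mathbb E[q_\omega(w+Y_0)]$. For $|w|\le T/4$, this expectation differs from $p(w)$ by at most $e^{-\varepsilon T^2/40}$. For $|w|>T/4$, both it and $S(w)$ are bounded by $e^{\varepsilon T^2/100}$, while $P_1(w)\le0.3\varepsilon T^2$. Both errors are acceptable. By Lemma 3, replacing $\mathcal T_0$ by $\mathcal T$ costs at most $e^{0.12\varepsilon T^2}$, which is also acceptable. ∎

## Appendix D: Properties of $U$ and Proof of Lemma 5

We again omit the index from $a,s,D$.

*Properties of $U$.* Inductively, $0\le U(T_j)\le s_{j-1}T_j+1\le a^2$. Evaluating the two quadratics gives
$$5300a^2/c\le U(y_j+4a/c)\le5400a^2/c.$$
For $-1\le w\le5a/c$ we have $|L_j+P_j^0|\le510a^2/c$. So the first entry of the maximum defining $U$ is the larger one at the junction, and $U$ is continuous. The second entry has slope between $98a$ and $100a$, so it takes over before $w=2010a/c<Ra$. This proves (9).

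Differentiation shows that $U'\ge s_{j-1}$ on $(T_j,T_{j+1})$ and that $U'\le2s_{j-1}$ on $(-\infty,T_j)$. Outside the intervals $(y_k-s_k,\,y_k-s_k+D_k)$, $k\ge1$, it also gives
$$0\le U'(x)\le s_{j-1}+c(x-T_j)_+/\beta\qquad(x\ge0,\ j\ge1).\tag{16}$$

*Condition (A1).* Let $\hat U(y)=\min_x\{U(x)+(y-x)^2/2\}$. We have $\frac12\le h/(\phi*q_0)\le\frac32$. The ratio $q_0e^U$, its reciprocal, and the slope of $U$ are all polynomially bounded. Hence
$$-\log h(y)=\hat U(y)+O(\log(T_1+|y|)).$$

For $y\ge0$, every minimizer $x$ lies in $[0,y]$. No minimizer lies in one of the excluded intervals. Indeed, $U(x)+(y_k-x)^2/2$ has equal values at the two endpoints and larger values between them, so $U(x)+x^2/2$ lies above its chord. At a minimizer, $y-x$ lies between the one-sided derivatives of $U$. Therefore (16) gives, almost everywhere,
$$0\le\hat U'(y)=y-x\le s_{j-1}+c(y-T_j)_+ .$$

Since $g>0$, the function $\log h(y)+y^2$ is convex, that is, $G'\le2$. Consequently,
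$$\log\frac{h(y)}{h(y+1)}-1\le G(y)\le\log\frac{h(y-1)}{h(y)}+1,$$
and (A1) follows.

*Condition (A2).* Extend the formula for $q_0$ on $\mathcal I_j$ to the whole line, and let $h^*$ be its convolution with $\phi$. By (8), $-(\log h^*)'(y_j+u)=G_j^*(u)$.

Let $y$ be within distance $1$ of the interval in (A2). The normalized integrand of $h^*(y)$ is a mixture of two Gaussians of variance $\beta$. Their centers lie in $\mathcal I_j$, at distance at least $1.98a/c$ from its endpoints. Its mass outside $\mathcal I_j$ and its values at the endpoints are therefore at most $e^{-1.9Ra^2}$.

Outside $\mathcal I_j$, the function $-U(x)-(y-x)^2/2$ decreases at least quadratically away from the endpoints. So the part of $(\phi*q_0)(y)$ coming from outside $\mathcal I_j$ is at most $e^{-1.8Ra^2}h^*(y)$. Together with the definition of $\bar q$, this gives
$$|\log h-\log h^*|\le\delta:=e^{-1.5Ra^2}.$$
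Take difference quotients with step $\sqrt\delta$, and use $G'\le2$ and $|(G_j^*)'|\le D^2$. We obtain $|G(y_j+u)-G_j^*(u)|\le CD^2\sqrt\delta$, which implies (A2).

*Condition (A3).* We have $|g-1|\le e^{-0.45\varepsilon T_1^2}+2\phi_{1/2}*1_{|x|>T_1}$ and $h'=\phi_{1/2}'*(g-1)$. For $0\le y\le T_1-a_1$, it follows that
$$|h'(y)|\le Ce^{-0.45\varepsilon T_1^2}+Ce^{-(T_1-y)^2/3},\qquad h(y)\ge\tfrac14 .$$
This proves (A3). ∎
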